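# Small subsets suffice: The exact learning curve of causal discovery on sparse random graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised causal discovery models learn to predict graphs from simulated datasets. Some read the raw data, while others rely on estimates over small subsets of variables. We determine, to leading order, the best loss that any such model can reach, and we show that subsets of bounded size come arbitrarily close to it. We consider DAGs on $N\to\infty$ observed variables, with independent edges of probability $O(1/N)$ and $M\sim\alpha\log N$ observational samples. Mechanisms are drawn independently from any fixed prior that satisfies a finite relative entropy condition. We prove that a typical edge has posterior probability $N^{-\gamma+o(1)}$, where $\gamma$ is an explicit function of the mutual informations between its endpoint and subsets of that node's parents. One aggregation rule over subsets of $k$ variables, which knows nothing about the mechanisms, attains the optimal cross entropy up to $O(1/k)\,N\log N$. For all but countably many $\alpha$, the edges with $\gamma=0$ form a subgraph outside of which no method can locate a positive density of edges. Under faithfulness, the same rule recovers the equivalence class of this subgraph, with error per node vanishing as $k$ grows. The directions that it leaves open can only come from assumptions about the mechanisms.

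## 1 Introduction

A growing family of causal discovery methods replaces search with supervised learning. A simulator draws a sparse random graph, equips it with random mechanisms and produces a dataset, and a neural network is trained to return the graph. Wu et al. (2025) proposed that the network need not see the data at all. Their framework, SEA, samples small subsets of variables, estimates the structure of each, and aggregates the estimates along with one global statistic. It performs well with few samples, including on mechanisms absent from training.

These findings raise three questions. How low can the training loss be at a given sample size? How much is lost by looking only at small subsets? And what is gained by training on the right simulator? The theory in Wu et al. assumes correct marginal estimates, so it does not reach these questions. Existing sample complexity bounds do not settle them either, since they hold up to constant factors in the sample size, and the loss changes at leading order within such a factor.

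In this work, we answer these questions for simulators with sparse, independent edges, such as Erdős–Rényi DAGs, in the limit of many variables. Suppose that there are $M\sim\alpha\log N$ observational samples and no hidden variables. Give each set $A$ of parents of a node $v$ the value
$$f_v(A)=\alpha\,I(X_v;X_A)-|A|.$$
In units of $\log N$, this is the information that the data carry about $A$, less the cost of naming its members. We show that the posterior probability of a typical edge $u\to v$ is $N^{-\gamma+o(1)}$, where $\gamma$ is the drop in the maximum of $f_v$ when $A$ is required to contain $u$. This determines the optimal loss, including its constant. The mechanisms may be nonlinear, non-Gaussian or discrete, subject to a finite relative entropy condition.

The lower bound applies to a learner that is told the causal order, every mechanism, and the parents of every other node. The upper bound comes from a fixed rule that receives only histograms over $k$ variables, and the normalized gap between the two is $O(1/k)$. At leading order, then, neither the raw data nor knowledge of the simulator improves the loss. Knowledge of the simulator can help to orient edges, and under faithfulness we identify the edges for which it is needed.

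## 2 Background and related work

### 2.1 Supervised causal discovery

**Amortized methods** map datasets to graphs directly (Lorch et al., 2022; Ke et al., 2023) or through summary statistics (Wu et al., 2025). Wu et al. prove that their architecture can represent the merging of correct marginal estimates, and they ask what can provably be learned. Peng et al. (2026) argue that splitting the variables into subsets loses information. Our results quantify this loss for one explicit choice of estimates.

### 2.2 Sample complexity

**Structure learning** has mostly been analyzed in terms of exact recovery, under a lower bound on the strength of every edge. Kalisch and Bühlmann (2007) give upper bounds, and Ghoshal and Honorio (2017) give lower bounds. Rates that match up to constants are known for equal-variance Gaussian DAGs (Gao et al., 2022) and strongly faithful Gaussian polytrees (Wang et al., 2024). We assume no minimum strength or parametric form, and we obtain the constant for partial recovery. In exchange, our graphs are random and our results are asymptotic.

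**Support recovery** is the closest precedent for our formula. Scarlett and Cevher (2017) derive sharp mutual information thresholds for one response with an i.i.d. design and a known observation model. Trading information against rate over subsets also appears in multiple-access decoding (Motahari and Khandani, 2011). Lee et al. (2025) show that dense planted subgraphs become recoverable in layers. In our problem, the candidate parents are dependent, have unknown and different laws, and are mixed in with the response's own descendants.

**Our tools** draw on several classical ideas. Scoring by empirical mutual information follows universal decoding (Csiszár and Körner, 2011). Pruning by data processing follows Margolin et al. (2006), and orientation follows Rebane and Pearl (1987) and Meek (1995). The lower bounds use the planting argument (Achlioptas and Coja-Oghlan, 2008), mixtures of histograms (Barron, 1985), and the idea of soft covering (Han and Verdú, 1993).

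## 3 Methods

The procedure has a single parameter, the subset size $k\ge3$. We set $\tau=1/k$. The input is a dataset $D\in\mathbb R^{M\times N}$, and $D[B]$ denotes its columns in $B$. Logarithms are natural.

**Sample:** take every subset of at most $k$ nodes, each with all $M$ observations.

**Estimate:** let $\mathcal P_m$ partition $\mathbb R$ into the dyadic intervals of length $2^{-m}$ in $[-m,m)$ and two tails. Quantize each variable by the finest $\mathcal P_m$ with at most $\log M$ cells. From the histogram of each subset, compute the plug-in conditional mutual informations $\hat I$, and rescale them as
$$\hat J(A;B\mid Z)=\frac{M}{\log N}\,\hat I(A;B\mid Z).$$

**Aggregate:** for a node $v$ and a set $B\not\ni v$ with $|B|\le k-2$, define
$$\hat F_v(B)=\hat J(v;B)-(1+2\tau)|B|,\qquad \Delta_v(B)=\max_{B'\subseteq B}\hat F_v(B')-\hat F_v(B).$$
The predicted probability of $u\to v$ is
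$$q^{(k)}_{uv}=\tfrac12N^{-c(u,v)},\qquad c(u,v)=\min\Big\{1,\ \min_{B\ni u}\Delta_v(B)\Big\}.$$

**Graph prediction.** The graph $\hat G_k$ joins $u$ and $v$ if, for one ordering of the pair, some set $B\ni u$ with $Z=B\setminus\{u\}$ passes three tests:

1. $\Delta_v(B)=0$.
2. $\hat J(u;v)>\tau$.
3. $\min\{\hat J(u;w\mid Z),\hat J(w;v\mid Z)\}<\hat J(u;v\mid Z)-\tau$ for all $w\notin B\cup\{v\}$.

A path $a-b-c$ is declared a collider if $\hat J(a;c\mid b)>\tau$, in which case both edges are oriented towards $b$. Then, whenever $a\to b$ has been oriented and the path $a-b-c$ is not a declared collider, we orient $b\to c$. An edge that receives both orientations counts as an error.

**Complexity.** There are $O(N^k)$ subsets, and the running time is polynomial for fixed $k$.

## 4 Problem setup

### 4.1 Simulators

Number the nodes $1,\dots,N$ in causal order. Each edge $u\to v$ with $u<v$ belongs to $G$ independently, with probability $p_{uv}\le\lambda/N$. The Erdős–Rényi case is $p_{uv}=\lambda/N$. We write $\mathrm{pa}(v)$ for the parents of $v$ and $d_v$ for their number. The ancestors $\mathrm{An}(v)$ and the descendants of $v$ both include $v$. A *polytree* is a DAG whose skeleton is a tree.

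Fix a probability measure $\nu$ on $\mathbb R$. For each $d\ge0$, fix a prior $\Pi_d$ over a measurable family of conditional densities $\theta(y\mid x_1,\dots,x_d)$ with respect to $\nu$. Independently, each node lists its parents in uniformly random order and draws $\theta_v\sim\Pi_{d_v}$. None of $\lambda,\nu,\Pi$ depends on $N$.

The parent lists and mechanisms form the **model**. Given the model, $D$ has $M$ i.i.d. rows, where $M/\log N\to\alpha\in(0,\infty)$. The learner sees the columns under uniformly random labels. We write $I(A;B\mid Z)$ for $I(X_A;X_B\mid X_Z)$ in the realized model.

We use two assumptions, each required for almost every draw of the mechanisms.

- **(A1) Finite relative entropy.** On every finite DAG, $\mathbb E\log\theta_v(X_v\mid X_{\mathrm{pa}(v)})<\infty$ for all $v$.
- **(A2) Faithfulness on polytrees.** On every finite polytree, adjacent nodes are dependent given any set of other nodes, and two parents of a node are dependent given that node.

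Both hold for the Linear, Polynomial and Sigmoid mechanisms specified by Wu et al., and (A1) also holds for their additive neural network mechanisms (Appendix A.6).

### 4.2 Metrics

**Loss:** for edge probabilities $q=q(D)$, the expected cross entropy, with both sums over ordered pairs, is
$$\mathrm{Loss}(q)=\mathbb E\Big[\sum_{u\to v}\log\frac1{q_{uv}}+\sum_{u\not\to v}\log\frac1{1-q_{uv}}\Big].$$

**SHD:** the number of node pairs on which two partially directed graphs differ.

### 4.3 The strong subgraph

For $A\subseteq\mathrm{pa}(v)$, let $f_v(A)=\alpha I(v;A)-|A|$, and let $A_v$ be a maximizer. The **exponent** of an edge $u\to v$ is
$$\gamma(u,v)=f_v(A_v)-\max_{u\in A\subseteq\mathrm{pa}(v)}f_v(A)\ \in[0,1].$$
The edge is **strong** if $u\in A_v$, and **weak** otherwise. The strong edges form the subgraph $G_\alpha$. We write $\Gamma=\sum_{u\to v}\gamma(u,v)$, and $W$ for the number of weak edges.

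We call $\alpha$ **regular** if, on every finite polytree, each $f_v$ almost surely has a unique maximizer. All but countably many $\alpha$ are regular (Lemma 2).

## 5 Results

We state the results here and prove them in Appendix A.

1. Section 5.1 determines the optimal loss and shows that small subsets approach it.
2. Section 5.2 determines which edges can be found.
3. Section 5.3 determines which of them can be oriented without knowledge of the simulator.

### 5.1 Small subsets attain the optimal loss

**Theorem 1.** *Assume (A1).*

*(a) For every $\varepsilon>0$, the expected number of edges with $|\log_N\mathbb P(u\to v\mid D)+\gamma(u,v)|>\varepsilon$ is $o(N)$.*

*(b) The optimal loss is*
$$\inf_q\mathrm{Loss}(q)=\big(\mathbb E\Gamma+o(N)\big)\log N.$$
*The value is the same if, when scoring edges into $v$, the predictor is also told the causal order, all mechanisms, $d_v$, and the parents of all other nodes.*

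*(c) For every fixed $k\ge3$,*
$$\mathrm{Loss}(q^{(k)})\le\Big(\mathbb E\Gamma+\frac{4(\lambda+\lambda^2)}{k}N+o(N)\Big)\log N.$$

*(d) The optimal log loss for predicting the whole graph jointly is*
$$H(G\mid D)=\Big(\mathbb E\sum_v\big[f_v(A_v)-f_v(\mathrm{pa}(v))\big]+o(N)\Big)\log N.$$

The constant in (c) does not involve the mechanisms. A single predictor is therefore asymptotically within $4(\lambda+\lambda^2)/k$ of the normalized Bayes loss for every simulator in our class.

For Erdős–Rényi graphs, the curve has an explicit limit. Give a node $o$ a uniform time in $[0,1]$. Recursively, give each node at time $t$ parents at the points of a Poisson process of rate $\lambda$ on $[0,t)$. This tree is almost surely finite. Draw its mechanisms from $\Pi$.

**Corollary.** *If $p_{uv}=\lambda/N$ and (A1) holds, then*
$$\frac{\inf_q\mathrm{Loss}(q)}{N\log N}\ \longrightarrow\ \mathcal L(\alpha)=\mathbb E\sum_{u\in\mathrm{pa}(o)}\gamma(u,o).$$

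As $\alpha\to0$, every exponent tends to 1, so $\mathcal L(\alpha)$ tends to its no-data value $\lambda/2$. Under (A2), every exponent is eventually 0 as $\alpha\to\infty$, so $\mathcal L(\alpha)\to0$. The whole descent of the normalized loss thus takes place at $M=\Theta(\log N)$.

### 5.2 The recoverable edges are the strong edges

**Theorem 2.** *Assume (A1), and let $\alpha$ be regular.*

*(a) Any list of node pairs computed from $D$, of expected size at most $N^{1+o(1)}$, contains $o(N)$ weak edges in expectation.*

*(b) For every fixed $k$, the expected number of adjacencies of $\hat G_k$ that are absent from $G$ is $o(N)$.*

*(c) If (A2) also holds, then*
$$\lim_{k\to\infty}\limsup_{N\to\infty}\frac1N\,\mathbb E\,\mathrm{SHD}\big(\hat G_k,\mathrm{CPDAG}(G_\alpha)\big)=0.$$
*In that case, the least expected number of errors in estimating the skeleton of $G$ is $\mathbb EW+o(N)$.*

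Here the CPDAG is the usual representation of a Markov equivalence class. Part (b) does not need faithfulness. The rate in $k$ in part (c) may depend on the simulator.

### 5.3 Further orientations require assumptions on the mechanisms

An edge can be directed in the CPDAG of $G$ and undirected in that of $G_\alpha$, because the v-structure that orients it contains a weak edge. One might hope to detect such a v-structure without locating the weak parent. The next result rules this out.

Suppose that $\mathrm{An}(v)$ induces a polytree, which fails for only $o(N)$ nodes in expectation. Suppose also that a strong edge into $v$ is undirected in $\mathrm{CPDAG}(G_\alpha)$. Then the ancestors of $v$ in $G_\alpha$ form a directed path $K_v$ (Lemma 2).

The **twin** of the model at $v$ deletes all weak edges into $K_v$ and reverses $K_v$. The nodes of $K_v$ receive the reversed factorization of their original joint law, which is a Markov chain. All other mechanisms are kept. For the remaining nodes $v$, set $K_v=\varnothing$ and let the twin be the model itself. Let $D^v$ consist of $M$ samples from the twin.

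In the other direction, call a simulator **orientable** if there is a Borel set $\mathcal O$ of laws on $\mathbb R^2$ with the following property. On every finite polytree, almost surely, each edge $u\to v$ has $\mathrm{Law}(X_u,X_v)\in\mathcal O$ and $\mathrm{Law}(X_v,X_u)\notin\mathcal O$.

**Theorem 3.** *Assume (A1), and let $\alpha$ be regular.*

*(a) The total variation distance between the laws of $(K_v,D)$ and $(K_v,D^v)$ tends to 0, uniformly in $v$.*

*(b) If (A2) holds and the simulator is orientable, then the least expected SHD to the directed graph $G$ is $\mathbb EW+o(N)$.*

By (a), any method that orients such an edge correctly outputs the same arrow about as often on the twin, where it is wrong. By (b), a suitable assumption can resolve all of these edges. The Linear simulator of Wu et al. is orientable, because its roots are uniform rather than Gaussian (Appendix A.6).

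## 6 Discussion

In our setting, finding adjacencies is a universal problem. It has a sharp information limit, which one mechanism-free rule over small subsets approaches under faithfulness. Knowledge of the simulator contributes at leading order only to the directions left open by $\mathrm{CPDAG}(G_\alpha)$. These are also predictions that a change of mechanisms can invalidate without a detectable change in the data.

The results have several limitations. They are first-order asymptotics, and the neglected terms may be large at practical sizes. Our procedure uses all $O(N^k)$ subsets, histograms and an explicit aggregator, so it does not show that the trained SEA network is optimal. The analysis excludes interventions, hidden confounders, scale-free graphs, and graphs with many short cycles. For simulators that are not orientable, we do not determine the optimal SHD to the directed graph. It would be especially useful to know how much of the learning curve can be attained with $N^{2+o(1)}$ computation.

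## A Proofs

### A.1 Toy example: A Y-shaped graph

Let $X_v=2X_a+2X_b+\xi$ and $X_c=X_v+\xi'$, where $X_a,X_b,\xi,\xi'$ are independent standard Gaussians. Then
$$I(v;a)=\tfrac12\log\tfrac95,\qquad I(v;\{a,b\})=\tfrac12\log9,\qquad I(c;v)=\tfrac12\log10.$$
The edge $v\to c$ becomes strong at $\alpha\approx0.87$, and at first it is undirected in $\mathrm{CPDAG}(G_\alpha)$. Both edges into $v$ become strong at $\alpha\approx1.82$, and from then on all three edges are directed.

Marginal dependence alone would place this second threshold at $1/I(v;a)\approx3.40$. Conditional dependence would place it at $1/I(v;a\mid b)\approx1.24$. The true threshold differs from both, because the two parents must be found together.

### A.2 Local structure

Throughout, $o(1)$, $o_P(1)$, tightness and "with high probability" (w.h.p.) are uniform in $v$.

Two nodes are **related** if they have a common ancestor. For a set $B\not\ni v$, let $\mathrm{att}(B)$ consist of the members of $B$ joined to $v$ by a chain of related nodes inside $B\cup\{v\}$. Call $B$ **attached** if $\mathrm{att}(B)=B$. Sets with disjoint ancestors are independent, so given the model,
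$$X_{B\setminus\mathrm{att}(B)}\ \perp\!\!\!\perp\ X_{\mathrm{att}(B)\cup\mathrm{An}(v)}.\tag{1}$$

Starting from $\{v\}$, alternately take all ancestors and all descendants, for $2\ell+1$ steps. Call the result $T_\ell(v)$. It is connected and ancestral, and it contains $\mathrm{att}(B)$ whenever $|B|\le\ell$.

**Lemma 1.** *For all $m,\ell$, we have $\mathbb E|T_\ell(v)|^m\le m!\,e^{m\lambda(2\ell+1)}$. For fixed $\ell$, the set $T_\ell(v)$ induces a polytree w.h.p.*

*Proof.* To form the descendants of a set, scan the other nodes in increasing order, and add each one that has a parent in the current set. For ancestors, scan in decreasing order. Every previously examined pair that involves an outside node was found absent. So if the current size is $n$, the next node joins with conditional probability at most $\lambda n/N$.

Adding a node multiplies $n(n+1)\cdots(n+m-1)$ by $1+m/n$. Each scanned node therefore multiplies the expectation of this product by at most $1+m\lambda/N$. This gives the moment bound.

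If $|T_\ell(v)|\le n$ and its skeleton has a cycle, then $v$ lies in a connected subgraph with $j\le n$ nodes and $j$ edges. For fixed $n$, this has probability $O(1/N)$. ∎

Given $G$, the law of the mechanisms on $T_\ell(v)$ depends only on its shape. Up to arbitrarily small probability, this shape is one of finitely many polytrees. We use two consequences.

- **Localization.** Suppose that a statement about $T_\ell(v)$ and its columns holds with probability tending to 1, for each fixed polytree and almost all mechanisms. Then it holds w.h.p., by dominated convergence. Likewise, an almost surely positive function of the local model is bounded away from 0 in probability. The radius $\ell$ may be random if it is tight.
- **Small sets.** A set of nodes of expected size $\delta N$ has $O(\sqrt\delta)N$ related nodes and incident edges in expectation, by Cauchy–Schwarz.

Let $h(B)=\mathrm{KL}(\mathrm{Law}(X_B)\,\|\,\nu^{\otimes B})$, which is finite by (A1). For disjoint sets, $h(A\cup B)=h(A)+h(B)+I(A;B)$, so all mutual informations are finite.

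**Lemma 2.**

*(a) All but countably many $\alpha$ are regular.*

*(b) Let $\kappa$ be a directed path in a polytree, possibly a single node, and let $B$ contain no descendant of $\kappa$. Let $A$ be the set of outside parents of $\kappa$ through which the paths from $\kappa$ to $B$ leave $\kappa$. Then $|A|\le|B|$ and $I(\kappa;B)\le I(\kappa;A)$.*

*(c) Suppose that $\mathrm{An}(v)$ induces a polytree. A strong edge into $v$ is directed in $\mathrm{CPDAG}(G_\alpha)$ if and only if some $G_\alpha$-ancestor of $v$ has at least two strong parents. Otherwise these ancestors form a directed path.*

*Proof.* (a) Parents in a polytree are independent, so $I(v;u\mid A)=I(u;A\cup\{v\})$ increases with $A$. Thus $f_v$ is supermodular, and its maximizers are closed under union and intersection. A tie yields maximizers $A\subsetneq A'$, and then $\alpha=|A'\setminus A|/(I(v;A')-I(v;A))$. There are countably many such random variables, each with countably many atoms.

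(b) Each member of $B$ contributes at most one parent to $A$. A path from $\kappa$ to $B\setminus A$ that leaves through a parent is blocked by $A$. A path that leaves through a child contains a collider that descends from $\kappa$, and no descendant of this collider lies in $A$. So $A$ d-separates $\kappa$ from $B\setminus A$.

(c) Two DAGs are equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). Two strong parents form a v-structure, which forces the direction of each later edge on a directed path to $v$. If no ancestor has two strong parents, then the ancestors form a path that no other strong edge enters. Reversing this path preserves acyclicity and v-structures. ∎

### A.3 Upper bounds

We use two standard facts. First, on an alphabet of size $L$ there are at most $(M+1)^L$ empirical distributions, and each $\hat p$ occurs with probability at most $e^{-M\,\mathrm{KL}(\hat p\|p)}$ (Csiszár and Körner, 2011). Second, relative entropies on increasing finite partitions that generate the $\sigma$-algebra converge to the full relative entropy (Gray, 2011).

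**Lemma 3.** *Fix $k$ and $\ell$.*

*(a) All estimates within $T_\ell(v)$ satisfy $\hat J=\alpha I+o_P(1)$.*

*(b) If $X_B\perp\!\!\!\perp X_C$ given the model and $|B\cup C|\le k$, then $\mathbb E[N^{\hat J(B;C)}\mid\text{model}]\le N^{o(1)}$, uniformly over models.*

*(c) The expected sum of $N^{-\Delta_v(B)}$ over unattached $B$ is $o(1)$. Over all $B$, it is $O(1)$.*

*Proof.* The quantized alphabet of a subset has size $L\le(\log M)^k$.

(a) The histogram has expected $\ell_1$ error at most $\sqrt{L/M}$. An $\ell_1$ error $\delta\le\frac12$ changes an entropy by at most $\delta\log(L/\delta)$. So each plug-in mutual information is within $o_P(1)$ of its quantized population value, which converges to the true value. Conditional mutual informations are differences of these. Now localize.

(b) Here $p$ is a product measure, so $\mathrm{KL}(\hat p\|p)\ge\hat I(B;C)$. Hence $\mathbb Ee^{M\hat I(B;C)}\le(M+1)^L=N^{o(1)}$.

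(c) There are at most $(|T_k(v)|+1)^k$ attached sets, and each contributes at most 1. For unattached $B$, put $B'=\mathrm{att}(B)$ and $C=B\setminus B'\ne\varnothing$. Then
$$-\Delta_v(B)\le\hat F_v(B)-\hat F_v(B')\le\hat J(B'\cup\{v\};C)-(1+2\tau)|C|.$$
Apply (1) and (b), and sum over the at most $N^{|C|}$ choices of $C$ of each size. Every $B'$ contributes at most $N^{-2\tau+o(1)}$ in conditional expectation. Lemma 1 completes the proof. ∎

**Proof of Theorem 1(c).** By Lemma 3(c), $\mathbb E\sum_{u,v}q^{(k)}_{uv}=O(N)$. Since $q^{(k)}\le\frac12$, the non-edges contribute $O(N)$ to the loss.

For an edge $u\to v$ with $d_v\le k-2$, let $A$ maximize $f_v$ among sets that contain $u$. Lemma 3(a) gives
$$c(u,v)\le\Delta_v(A)\le\gamma(u,v)+2\tau d_v+o_P(1).\tag{2}$$
In all cases, $c(u,v)\le1$. The expected value of $\sum_{u\in\mathrm{pa}(v)}(c-\gamma)(u,v)$ is therefore at most
$$\tfrac2k\,\mathbb Ed_v^2+\mathbb E\big[d_v\mathbf 1\{d_v\ge k-1\}\big]+o(1)\le\tfrac4k(\lambda+\lambda^2)+o(1).$$
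Summing over $v$ proves the bound. ∎

**Proof of Theorem 2(b).** Fix $v$. By Lemma 3(c), the expected number of unattached sets that pass test 1 is $o(1)$. Attached sets lie in $T_k(v)$. With high probability, this set induces a polytree and all its estimates are within $\tau/3$ of $\alpha I$.

On this event, suppose that an attached $B\ni u$ passes test 1 and that $u$ is not adjacent to $v$. Test 1 gives $\hat J(u;v\mid Z)\ge1+2\tau$, so the path from $u$ to $v$ is active given $Z$. There are two cases.

- The path has an interior non-collider $w$. Then $w\notin Z$, and $Z\cup\{w\}$ separates $u$ from $v$. By data processing, $I(u;v\mid Z)\le\min\{I(u;w\mid Z),I(w;v\mid Z)\}$, so test 3 fails.
- Every interior node is a collider. Then $I(u;v)=0$, so test 2 fails.

Off this event, attached sets produce at most $|T_k(v)|$ false edges. Their expected contribution is $o(1)$ by Lemma 1. ∎

### A.4 Lower bounds

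All densities below are with respect to powers of $\nu$. If $g$ is the conditional density of $y$ given some information, and $r$ is any density determined by the same information, then
$$\mathbb E[r(y)/g(y)]\le1,\qquad\text{and so}\qquad\mathbb P\big(g(y)\le\delta\,r(y)\big)\le\delta.\tag{3}$$

**Lemma 4.** *There are conditional densities $\bar r$, depending only on $M$, $\nu$ and the numbers of columns, such that for disjoint $\kappa,A\subseteq\mathrm{An}(v)$,*
$$\log_N\bar r(D[\kappa]\mid D[A])\ge\alpha h(\kappa)+\alpha I(\kappa;A)-o_P(1).$$

*Proof.* Consider conditional densities that are constant on the product cells of some $\mathcal P_m$ and give positive rational probability to each output cell of positive measure. Enumerate them as $r_1,r_2,\dots$, and set $\bar r=\sum_i2^{-i}r_i^{\otimes M}$.

For a fixed model, convergence along partitions gives $\sup_i\mathbb E\log r_i(X_\kappa\mid X_A)=h(\kappa)+I(\kappa;A)$. Apply the law of large numbers to an $r_i$ near the supremum, and localize. ∎

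The next lemma bounds the total likelihood of competing parent lists, grouped by their attached part.

**Lemma 5.** *Let $\kappa$ be a directed path of $G$ ending at $v$, and let $y=D[\kappa]$. Let $\pi$ be a distribution on $n$-tuples of distinct non-descendants of $\kappa$, with $\pi(s)\le CN^{-n}$. For each tuple $s$, let $L_s$ be a density for $y$ that depends on the data only through $D[s]$. These objects may depend on the model, provided that $n$ and $C$ are tight. Then, simultaneously for all $B$,*
$$\sum_{s:\ \mathrm{att}(s)=B}\pi(s)L_s(y)\le N^{\alpha h(\kappa)+\alpha I(\kappa;B)-|B|+o_P(1)}.$$
*The number of sets $B$ for which the sum is nonempty is tight.*

*Proof.* Condition on the model. Let $g_B$ be the true conditional density of $y$ given $D[B]$. If $\mathrm{att}(s)=B$, then by (1) the other columns of $s$ are independent of $(y,D[B])$. Averaging $L_s$ over them leaves a density determined by $D[B]$. Thus $\mathbb E[L_s(y)/g_B(y)]\le1$ by (3), and
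$$\mathbb E\sum_s\pi(s)N^{|\mathrm{att}(s)|}\frac{L_s(y)}{g_{\mathrm{att}(s)}(y)}\le\sum_s\pi(s)N^{|\mathrm{att}(s)|}\le C\,(|T_n(v)|+1)^n.$$
For the last step, mark each position of $s$ either with an attached node or as unattached. A pattern with $j$ attached positions has at most $N^{n-j}$ completions.

The right side is tight. By Markov's inequality, the sums in the lemma are simultaneously at most $O_P(1)N^{-|B|}g_B(y)$. All relevant sets lie in $T_n(v)$. The law of large numbers and localization give $\log_Ng_B(y)=\alpha h(\kappa)+\alpha I(\kappa;B)+o_P(1)$. ∎

Let $\mathcal F_v$ reveal the causal order, all mechanisms, $d_v$, and every parent list except that of $v$.

**Proposition 6.** *Let $P_{uv}=\mathbb P(u\to v\mid\mathcal F_v,D)$. For all $u\in\mathrm{pa}(v)$,*
$$P_{uv}\le N^{-\gamma(u,v)+o_P(1)}.$$
*Under the same conditioning, the true parent set has probability at most $N^{f_v(\mathrm{pa}(v))-f_v(A_v)+o_P(1)}$.*

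*Proof.* Let $S$ be the parent list of $v$, and let $d$ be the realized value of $d_v$. Given $\mathcal F_v$, the law $\pi$ of $S$ satisfies $\pi(s)\le CN^{-d}$, with $C=\lambda^d/\mathbb P(d_v=d)$. This $C$ is tight, since the values $d\le m$ with probability below $\delta$ have total probability at most $(m+1)\delta$.

Given $\mathcal F_v$, the columns before $v$ are independent of $S$. Given these columns and $S=s$, the column $y=D[v]$ has density $L_s(y)=\theta_v^{\otimes M}(y\mid D[s])$. The later columns are generated by a kernel that does not involve $S$. The posterior of $S$ is therefore $\pi(s)L_s(y)/\Lambda$, where $\Lambda=\sum_s\pi(s)L_s(y)$.

*The denominator.* Fix a set $J$ of positions, and keep only the terms with $s_J=S_J$. This gives $\Lambda\ge\pi(S_J)\Lambda_J(y)$. Here $\pi(S_J)$ is the marginal probability of the subtuple, and $\Lambda_J$ is the conditional density of $y$ given $\mathcal F_v$, the earlier columns and $S_J$.

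Since $S_J$ takes at most $N^{|J|}$ values, $\pi(S_J)\ge\delta N^{-|J|}$ with probability at least $1-\delta$. By (3), $\Lambda_J(y)\ge\delta\,\bar r(y\mid D[S_J])$ with probability at least $1-\delta$. A union bound over the $2^d$ sets $J$, together with Lemma 4, gives
$$\log_N\Lambda\ge\alpha h(v)+f_v(A_v)-o_P(1).\tag{4}$$

*The numerator.* If $s$ contains the true parent $u$, then so does $B=\mathrm{att}(s)$. With high probability, $T_d(v)$ induces a polytree. Lemma 2(b) then provides $A\subseteq\mathrm{pa}(v)$ with $u\in A$ and $\alpha I(v;B)-|B|\le f_v(A)$. By Lemma 5,
$$\log_N\sum_{s\ni u}\pi(s)L_s(y)\le\alpha h(v)+\max_{A\ni u}f_v(A)+o_P(1).$$
Subtracting (4) proves the first claim. For the second, use Lemma 5 with $B=\mathrm{pa}(v)$. ∎

**Proof of Theorem 1(a), (b), (d).** For (b), the true conditional probability minimizes cross entropy. Any predictor with access to $\mathcal F_v$ and $D$ thus has loss at least $\mathbb E\sum_{u\to v}\log(1/P_{uv})$. The summands are nonnegative, $\gamma\le1$, and $d_v$ has bounded second moment. Proposition 6 therefore bounds the loss below by $(\mathbb E\Gamma-o(N))\log N$. Part (c) with arbitrarily large $k$ gives the matching upper bound.

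For (a), if $a_{uv}\ge0$ is determined by information $\mathcal G_v$, then
$$\mathbb E\sum_{u\to v}\frac{a_{uv}}{\mathbb P(u\to v\mid\mathcal G_v)}\le\mathbb E\sum_{u,v}a_{uv}.$$
When the right side is $O(N)$, only $o(N)$ edges in expectation have a ratio above $N^{\varepsilon/2}$. Taking $a_{uv}=\mathbb P(u\to v\mid D)$ and $\mathcal G_v=(\mathcal F_v,D)$ bounds the posterior from above, by Proposition 6. Taking $a=q^{(k)}$ and $\mathcal G_v=D$ bounds it from below, by (2). The second step excludes the edges with $d_v>k-2$ or $2d_v/k>\varepsilon/4$, whose expected number per node vanishes as $k\to\infty$.

For (d), the chain rule gives
$$\sum_vH(\mathrm{pa}(v)\mid\mathcal F_v,D)\le H(G\mid D)\le\sum_vH(\mathrm{pa}(v)\mid D).$$
Proposition 6 bounds the left side. For the right side, predict $\mathrm{pa}(v)$ by an equal mixture of two distributions. One is proportional to $N^{-\Delta_v(B)}$ on sets of size at most $k-2$, and the other to $N^{-|B|}$ on all sets. Both normalizers have bounded expectation. Up to $O(1)$ in expectation, the log loss is at most $d_v\log N$, and it is also at most $\Delta_v(\mathrm{pa}(v))\log N$ when $d_v\le k-2$. Bound the latter as in (2), and let $k\to\infty$. ∎

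**Proof of the Corollary.** For uniform $v$, the probability that $\mathrm{An}(v)$ has a given finite tree shape is, up to $o(1)$, a Riemann sum for the corresponding probability in the Poisson tree. Given the shape, the expectation of $\sum_u\gamma(u,v)$ is independent of $N$ and at most $d_v$. Lemma 1 gives tightness and uniform integrability, so $\mathbb E\Gamma/N\to\mathcal L(\alpha)$. ∎

**Proof of Theorem 2(a).** Let $\hat E$ be the list, with both orderings of each pair. Conditioning on $(\mathcal F_v,D)$ shows that the expected number of true edges in $\hat E$ with $P_{uv}\le N^{-\delta}$ is at most $N^{-\delta}\,\mathbb E|\hat E|=o(N)$. By Proposition 6, all but $o(N)$ of the edges with $P_{uv}>N^{-\delta}$ have $\gamma\le2\delta$.

Since $\alpha$ is regular, weak edges in a polytree have $\gamma>0$. By localization, the limiting upper density of weak edges with $\gamma\le2\delta$ vanishes as $\delta\to0$. ∎

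### A.5 Recovery and orientation

**Proof of Theorem 2(c).**

*Step 1: Strong edges are found.* Suppose that $T_1(v)$ induces a polytree. Let $\mu_v$ be the minimum of the following numbers, where $u\in A_v$ and $Z=A_v\setminus\{u\}$:

- $(f_v(A_v)-f_v(A))/d_v$, for $A\subsetneq A_v$;
- $\alpha I(u;v)$, and $\alpha I(u;v\mid Z\cup\{w\})$ for $w\in T_1(v)\setminus(A_v\cup\{v\})$;
- $\alpha I(u;u'\mid v)$, for $u'\in Z$.

By regularity and (A2), $\mu_v>0$ almost surely, and $\mu_v$ does not depend on $k$. So $\mu_v>3\tau$ and $d_v\le k-2$, except with a probability whose limit superior in $N$ vanishes as $k\to\infty$.

On this event, $B=A_v$ passes tests 1 and 2 w.h.p., by Lemma 3(a). The right side of test 3 is then at least $1+\tau$. If $w$ is unrelated to $v$, Lemma 3(b) shows that $\hat J(u;w\mid Z)\ge1+\tau$ has probability at most $N^{-1-\tau+o(1)}$. A union bound handles all such $w$.

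If $w$ is related to $v$, consider the first step of the path from $v$ to $w$.

- If it goes to $u$, then $I(w;v\mid Z)=I(u;v\mid Z)-I(u;v\mid Z\cup\{w\})$.
- If it goes to a child of $v$, then $I(u;w\mid Z)$ equals the same expression.
- If it goes to another parent, then $I(u;w\mid Z)=0$.

These identities follow from d-separation and the chain rule. In each case, test 3 passes w.h.p. The collider test is also correct w.h.p. on each pair of strong edges at $v$, since its population value exceeds $3\tau$ for colliders and is 0 otherwise.

*Step 2: Arrows are correct.* Call a node good if it has the same neighbors in $\hat G_k$ and $G_\alpha$, and all collider tests centered at it are correct. By Step 1 and parts (a) and (b), the densities of bad nodes and of wrong adjacencies vanish in the double limit. By the small sets bound, it suffices to consider strong edges $u\to v$ for which $\mathrm{An}(v)$ induces a polytree and all nodes related to $v$ are good.

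Any arrow on this edge derives from a non-backtracking walk $x_0,\dots,x_j$ in $\hat G_k$ that ends with the edge. The walk has no declared collider, and its first edge belongs to a declared collider at $x_1$. Trace it backwards. Each final segment is a collider-free walk in $G_\alpha$, so its first node is related to $v$ and is therefore good. This lets us extend the segment by one edge.

It follows that $x_0\to x_1$ belongs to a v-structure of $G_\alpha$ and that the whole walk is directed. By Lemma 2(c), the arrow is present in $\mathrm{CPDAG}(G_\alpha)$. Conversely, if $u\to v$ is directed in the CPDAG, then Lemma 2(c) supplies such a walk through good nodes.

Finally, consider the skeleton error. The graphs $\hat G_k$ give the upper bound. An estimator with $O(N)$ expected errors has $O(N)$ expected edges, so it misses all but $o(N)$ weak edges by part (a). ∎

**Proof of Theorem 3(a).**

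*Step 1: Reduction to a likelihood ratio.* Fix an increasing sequence of nodes $\kappa=(v_0,\dots,v_\ell=v)$. Let $\mathcal F_\kappa$ reveal whether $\kappa$ is a path of $G$. If so, let it also reveal the whole model, apart from the identities of the other parents of the nodes of $\kappa$. These hidden identities form a tuple $S$ of known length $n$. The set $U$ of non-descendants of $\kappa$, and the law of $D[U]$, are determined by $\mathcal F_\kappa$.

Condition on $\mathcal F_\kappa$ and on $K_v=\kappa$, and let $\pi$ be the law of $S$. Since $\mathrm{An}(v)$ induces a polytree, the entries of $S$ are distinct and lie in $U$. Let $L_s(y)$ be the density of $y=D[\kappa]$ given $D[U]$ and $S=s$, and let $p_s(y)$ be its average over $D[U]$. Given $D[U]$, the densities of $y$ in the model and in the twin are, respectively,
$$\Lambda(y)=\sum_s\pi(s)L_s(y)\qquad\text{and}\qquad\bar p(y)=\sum_s\pi(s)p_s(y).$$
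In both cases, the remaining columns follow the same kernel. Put $\rho=\Lambda(y)/\bar p(y)$, with $\rho=1$ when $K_v=\varnothing$. The total variation distance is at most $\mathbb E(1-1/\rho)_+$, where the expectation is under the original simulator. By (3), $\mathbb E[1/\rho]\le1$.

*Step 2: The prior is spread out.* We have $\pi(s)\le\lambda^nN^{-n}/(\beta\beta')$. Here $\beta$ is the probability of the realized in-degrees along $\kappa$, given that $\kappa$ is a path, and $\beta'=\mathbb P(K_v=\kappa\mid\mathcal F_\kappa)$.

The expected number of directed paths ending at $v$ is at most $\sum_j\binom Nj(\lambda/N)^j\le e^\lambda$. Summing over $\kappa$, the probability that $K_v\neq\varnothing$ and $\beta'<\delta$ is at most $\delta e^\lambda$. Similarly, the probability that $K_v\ne\varnothing$, $|\mathrm{An}(v)|\le m$ and $\beta<\delta$ is at most $\delta(m+1)^me^\lambda$. Hence $\lambda^n/(\beta\beta')$ is tight, and Lemma 5 applies.

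*Step 3: Tuples with an attached part are negligible.* Write $\rho=Y+\zeta$, where $Y$ collects the terms with $\mathrm{att}(s)=\varnothing$. Set $Y=1$ when $K_v=\varnothing$. For these terms, (1) gives $\mathbb E[L_s(y)\mid\text{model},y]=p_s(y)$, so $\mathbb EY\le1$.

The density of $y$ given $\mathcal F_\kappa$ and $K_v=\kappa$ is $\bar p$. By (3) and Lemma 4, $\log_N\bar p(y)\ge\alpha h(\kappa)-o_P(1)$. Lemma 5 now yields
$$\zeta\le\sum_BN^{\alpha I(\kappa;B)-|B|+o_P(1)},$$
where $B$ ranges over nonempty attached subsets of $U$ of size at most $n$.

Let $A$ be a nonempty set of outside parents of $\kappa$, and put $A^i=A\cap\mathrm{pa}(v_i)$. We have $A_{v_0}=\varnothing$ and $A_{v_i}=\{v_{i-1}\}$ for $i\ge1$. The chain rule and d-separation give $I(\kappa;A)=\sum_iI(v_i;A^i\mid A_{v_i})$. Therefore
$$\alpha I(\kappa;A)-|A|=\sum_i\big[f_{v_i}(A_{v_i}\cup A^i)-f_{v_i}(A_{v_i})\big]<0,$$
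because the maximizers are unique. By Lemma 2(b), $\alpha I(\kappa;B)-|B|<0$ for every $B$ in the sum, whenever $T_n(v)$ induces a polytree. If that lemma returns $A=\varnothing$, the value is $-|B|$. Localization gives $\zeta=o_P(1)$.

*Step 4: Conclusion.* Fix $\varepsilon>0$, and let $t=Y+\varepsilon$. When $\zeta\le\varepsilon$ we have $\rho\le t$, so $\mathbb E[1/t]\le1+o(1)$. It follows that
$$\mathbb E(1-1/t)_+^2\le\mathbb E\big[t+1/t-2\big]\le\varepsilon+o(1).$$
Thus $\mathbb E(1-1/\rho)_+\le\sqrt\varepsilon+o(1)$, and $\varepsilon$ was arbitrary. ∎

**Proof of Theorem 3(b).** The lower bound follows from the skeleton bound in Theorem 2(c). For the upper bound, let $\top$ denote swapping the two coordinates. Laws on $\mathbb R^2$ form a Polish space under the Prokhorov metric. By localization and inner regularity, some compact $\mathcal K\subseteq\mathcal O\setminus\mathcal O^\top$ contains $\mathrm{Law}(X_u,X_v)$ for all but $\varepsilon N+o(N)$ edges $u\to v$ in expectation.

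The disjoint compact sets $\mathcal K$ and $\mathcal K^\top$ are at positive distance. Orient each adjacency of $\hat G_k$ according to which of them is closer to the empirical law of the pair. Empirical laws converge, so at most $\varepsilon N+o(N)$ true edges are misoriented in expectation. Now let $k\to\infty$ and $\varepsilon\to0$. ∎

### A.6 Simulators that satisfy the assumptions

Let each root be Gaussian or uniform on an interval. Let every other node satisfy $X_v=g_v(X_{\mathrm{pa}(v)})+\sigma_v\xi_v$, with $\sigma_v>0$, independent standard Gaussian $\xi_v$, and $g_v$ of polynomial growth. Take $\nu$ to be the Cauchy law. Then $\theta_v(y\mid x)\le C_v(1+y^2)$ and all moments are finite, so **(A1) holds**.

Suppose further that $g_v=\sum_ug_{uv}(X_u)$, with each $g_{uv}$ analytic and nonconstant. This covers linear, polynomial and sigmoid mechanisms with nonzero weights. We check that **(A2) holds**.

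For an edge $u\to v$ of a polytree, split a conditioning set into $Z_1,Z_2,Z_3$, according to whether the path from $v$ starts with $u$, another parent, or a child. The joint density is
$$p(x_u,z_1)\,p(z_2)\,p(x_v\mid x_u,z_2)\,p(z_3\mid x_v),$$
and it is positive on a product of intervals. Conditional independence of $u$ and $v$ would force the third factor to be free of $x_u$. Then $X_u$ and $X_v$ would be independent. This is impossible, since $X_v$ is the nonconstant variable $g_{uv}(X_u)$ plus an independent term.

For two parents $u,u'$, the Lebesgue density of $X_v$ given them is $\varphi(y-g_{uv}(x)-g_{u'v}(x'))$, where $\varphi$ is positive and smooth. Independence given $X_v$ would make $\log\varphi(y-s-s')$ additive in $(s,s')$ on a rectangle, for every $y$. Then $(\log\varphi)''\equiv0$, which no density on $\mathbb R$ satisfies.

Finally, linear mechanisms with uniform roots are **orientable**, by the argument of Shimizu et al. (2006). Let $\mathcal O$ consist of the laws with finite positive variances for which the linear regression residual of the second coordinate on the first is independent of the first. An edge of a polytree has $X_v=bX_u+\eta$, with $b\ne0$ and $\eta$ nondegenerate and independent of $X_u$. Its law therefore lies in $\mathcal O$.

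The reverse residual is $(1-bb')X_u-b'\eta$ up to a constant, where $b'$ is the reverse slope and $0<bb'<1$. By the Darmois–Skitovich theorem, if two linear forms in independent variables are independent, then every variable that appears in both is Gaussian. Independence of the reverse residual from $X_v$ would thus make $X_u$ Gaussian. But $X_u$ has a nondegenerate uniform independent summand, while by Cramér's theorem the independent summands of a Gaussian are Gaussian. Hence the reversed law lies outside $\mathcal O$.
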